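# Sharp Momentum Thresholds for Decentralized Nash Equilibrium Seeking over Time-Varying Metropolis Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much heavy-ball momentum $\beta$ decentralized gradient play tolerates when devices use Metropolis weights on undirected graphs that are connected over bounded time windows. The games are strongly monotone and Lipschitz, with closed convex action sets. If degrees are at most $\Delta\ge2$, the critical momentum is exactly
$$\beta_\Delta=\frac{4}{3\Delta+4+\sqrt{9\Delta^2+16\Delta}}.$$
Below it, the DCrowdCache-m algorithm converges linearly for all sufficiently small step-sizes, for any number of devices. Above it, there is a periodic sequence of connected graphs on which the devices' estimates diverge exponentially, for every step-size and almost every initialization.

Large momentum becomes safe when links change slowly. Let $\rho$ bound the link weight that a device gains or loses in one iteration. For the variant that projects after adding momentum, the critical value of $\rho$ is $(4/9+o(1))(1-\beta)^3$ as $\beta\to1$, and we find it exactly for infinitely many $\beta$. These thresholds involve neither the network size nor its spectral gap, although the admissible step-size does.

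## I. Introduction

Mobile edge devices (MEDs) have idle storage that a content provider (CP) can rent for caching. The CrowdCache framework of Nguyen, Cheng, Nguyen and Nedić [1] models this market as a game. The MEDs compute its Nash equilibrium (NE) by averaging estimates with nearby devices and taking projected gradient steps. Because the devices move, their neighbors change during the computation.

This computation takes thousands of iterations, so [1] also proposes a heavy-ball version, DCrowdCache-m. In the reported experiments, momentum $\beta=0.5$ halves the iteration count and $\beta=0.8$ is faster still. The evidence is numerical. The convergence theorem cited in [1] is for unconstrained actions [2], whereas storage decisions have capacity constraints, and it requires a sufficiently small, network-dependent momentum.

On a fixed connected graph, heavy-ball averaging with Metropolis weights is stable for every $\beta\in(0,1)$. On a changing graph, a device can acquire velocity from one neighbor and carry it to another. *How much momentum is then safe, and how does the answer depend on the rate at which links change?*

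**Contributions.** We answer these questions in the worst case over graph sequences, for strongly monotone Lipschitz games with convex constraints and small constant step-sizes.

1. For graphs of maximum degree $\Delta\ge2$ that may change arbitrarily, we find the exact threshold $\beta_\Delta\sim2/(3\Delta)$ (Theorem 1). This gives a convergence proof for DCrowdCache-m with constraints. It also shows that $\beta=0.5$ and $\beta=0.8$ can fail even when every graph is a path.
2. For every $\beta\in(0,1)$, we give a limit on link turnover below which the projection-last variant converges (Theorem 2). The limit does not depend on the network size or spectral gap. It is asymptotically sharp as $\beta\to1$, including the constant (Corollary 1).
3. On connected graphs with small turnover, we prove a rate for this variant that gains a factor of order $1/(1-\beta)$ from momentum (Theorem 3).

The main tool is a Lyapunov function that weights each link by its age. The matching counterexamples use undirected links to drive a rotating wave of disagreement.

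## II. System Model

**Mobile edge devices.** There are $N\ge2$ MEDs. In CrowdCache, MED $i$ offers storage $x_i\in[0,C_i]$ and the CP pays the unit price $\bar P-\gamma\sum_jx_j$. MED $i$ minimizes
$$J_i(x)=Q_ix_i^2+h_ix_i-\Big(\bar P-\gamma\sum_jx_j\Big)x_i,\qquad Q_i,\gamma>0.\tag{1}$$

**Communication network.** At time $k$, the MEDs communicate over an undirected graph $\mathbb G_k$. Let $\deg_k(i)$ count the neighbors of $i$ other than itself. The Metropolis weights of [1] are
$$[W_k]_{ij}=\frac1{2+\max\{\deg_k(i),\deg_k(j)\}}\tag{2}$$
on links $\{i,j\}$. The other off-diagonal entries are zero, and each row sums to one. Thus $W_k$ is symmetric and doubly stochastic.

The sequence is *$B$-connected* if the union of $\mathbb G_{tB},\dots,\mathbb G_{(t+1)B-1}$ is connected for every integer $t\ge0$.

**Definition 1.** The sequence has *turnover at most $\rho$* if, for all $i$ and $k\ge1$,
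$$\sum_{j\ne i}\big([W_k]_{ij}-[W_{k-1}]_{ij}\big)_+\le\rho,\qquad \sum_{j\ne i}\big([W_{k-1}]_{ij}-[W_k]_{ij}\big)_+\le\rho.$$

For example, if the graphs are $\Delta$-regular and each MED replaces $m$ neighbors per iteration, the turnover is $m/(\Delta+2)$.

## III. Game Theoretic Model

We allow vector actions $x_i\in X_i\subseteq\mathbb R^{d_i}$. Write $d=\sum_id_i$, $F_i=\nabla_iJ_i$ and $F=(F_1,\dots,F_N)$.

**Assumption 1.** Each $X_i$ is nonempty, closed and convex. The mapping $F$ is $\mu$-strongly monotone on $\mathbb R^d$, and each $F_i$ is $L$-Lipschitz on $\mathbb R^d$.

The game (1) has Jacobian $\operatorname{diag}(2Q_i+\gamma)+\gamma\mathbf 1\mathbf 1^{\mathsf T}$, so it satisfies Assumption 1 with $\mu=2\min_iQ_i+\gamma$.

Under Assumption 1 there is a unique NE $x^*$ [3]. It is the point of $X=\prod_iX_i$ that satisfies
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in X.\tag{3}$$

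## IV. Decentralized Algorithms and Momentum Thresholds

Each MED holds an estimate $z_k^i\in\mathbb R^d$ of the joint action, whose $i$th block is its own action. Let $\mathbf z_k$ be the matrix with these rows, and let $\mathbf x^*=\mathbf 1(x^*)^{\mathsf T}$.

Let $\Omega$ be the set of matrices whose $i$th row has its $i$th block in $X_i$, for every $i$. Let $\mathbf F(\mathbf z)$ have $F_i(z^i)$ in that block and zeros elsewhere. For $\alpha>0$ and $\beta\in(0,1)$, we study two iterations, started from arbitrary $\mathbf z_0,\mathbf z_{-1}$.

**Algorithm A (DCrowdCache-m [1]).**
$$\mathbf z_{k+1}=\Pi_\Omega\big[W_k\mathbf z_k-\alpha\mathbf F(W_k\mathbf z_k)\big]+\beta(\mathbf z_k-\mathbf z_{k-1}).$$

**Algorithm B (projection last).**
$$\mathbf z_{k+1}=\Pi_\Omega\big[W_k\mathbf z_k-\alpha\mathbf F(W_k\mathbf z_k)+\beta(\mathbf z_k-\mathbf z_{k-1})\big].$$

The algorithms require the same communication and coincide in unconstrained games. Algorithm B also keeps the actions feasible.

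**Definition 2.** An algorithm is *stable* on a class of graph sequences if, for every $B$ and every game satisfying Assumption 1, there is $\bar\alpha>0$ with the following property. For all $\alpha\in(0,\bar\alpha]$, all $B$-connected sequences in the class and all initializations, $\mathbf z_k\to\mathbf x^*$ at a linear rate.

A graph sequence is *destabilizing* for $\beta$ if
$$\limsup_{k\to\infty}\|\mathbf z_k\|^{1/k}>1$$
for both algorithms, every game on its MEDs, every $\alpha>0$, and Lebesgue-almost every $(\mathbf z_0,\mathbf z_{-1})$.

Divergence here concerns the estimates at which the MEDs evaluate their gradients. Their own actions stay bounded when $X$ is bounded.

Our first result allows arbitrary switching. The number $\beta_\Delta$ in the abstract is the root in $(0,1)$ of
$$(\Delta+2)(1-\beta)^2=\Delta(1+\beta).$$

**Theorem 1.** *Let $\Delta\ge2$.*

*(a) If $\beta<\beta_\Delta$, both algorithms are stable on sequences of maximum degree at most $\Delta$.*

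*(b) If $\beta>\beta_\Delta$, then for some $N$ there is a destabilizing periodic sequence of connected graphs of maximum degree $\Delta$. For $\Delta=2$, every graph can be taken to be a path.*

Since $\beta_\Delta\to0$, no positive momentum is safe on all undirected networks. A bound on turnover changes this conclusion. Put $\eta=1-\beta$ and define, with $n$ ranging over the positive integers,
$$\rho_-(\beta)=\max_{n}\ \min\left\{\frac{3(2n\eta-1-\beta)}{n(2n^2+1)},\ \frac\beta n\right\}>0.\tag{4}$$
Let $\rho_+(\beta)$ be the infimum of those $\rho>0$ for which some $n$ satisfies
$$\rho n<1,\qquad \frac{\eta^2}{\rho n}+\frac{\rho n(n^2-1)}3<1+\beta.\tag{5}$$

**Theorem 2.** *Let $\beta\in(0,1)$, with no bound on the degrees.*

*(a) If $\rho<\rho_-(\beta)$, Algorithm B is stable on sequences of turnover at most $\rho$.*

*(b) If $\rho>\rho_+(\beta)$, then for some $N$ there is a destabilizing periodic sequence of connected graphs of turnover at most $\rho$.*

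**Corollary 1.**

*(a) If $\beta\ge1/2$, then $\rho_-(\beta)>\frac49(1-\beta)^3$.*

*(b) As $\beta\to1$, both $\rho_-(\beta)$ and $\rho_+(\beta)$ equal $\big(\frac49+o(1)\big)(1-\beta)^3$.*

*(c) If $1-\beta=\frac{6n}{(4n-1)(n+1)}$ for an integer $n\ge2$, then $\rho_-(\beta)=\rho_+(\beta)=(1-\beta)/n^2$.*

Inside the stable region, the same analysis quantifies the benefit of momentum.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ with the following property. Let Assumption 1 hold, let $\beta\ge1/2$, and let the turnover be at most $(1-\beta)^3/3$. Suppose the second smallest eigenvalue of every $I-W_k$ is at least $\sigma>0$. If*
$$0<\alpha\le\frac{c_1\mu}{NL^2}\min\{\sigma,(1-\beta)^2\},$$
*then Algorithm B satisfies, for a constant $C_0$ independent of $k$,*
$$\|\mathbf z_k-\mathbf x^*\|^2\le C_0\Big(1+\frac{c_2\alpha\mu}{N(1-\beta)}\Big)^{-k}.$$

For turnover $\rho$, choose $1-\beta=\max\{\sqrt\sigma,(3\rho)^{1/3}\}$, provided this is at most $1/2$. With the largest admissible step-size, the bound halves every
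$$O\Big(\frac{N^2L^2}{\mu^2}\Big(\frac1{\sqrt\sigma}+\frac{\rho^{1/3}}\sigma\Big)\Big)$$
iterations. The momentum-free argument in [1] gives $1/\sigma$ in place of the last factor.

**Remark 1.** Theorem 2(a) does not follow from slow variation in operator norm. Take $n=1$ in Lemma 4 below and restrict to the plane containing its solution. The resulting symmetric matrices vary arbitrarily slowly as $q\to\infty$, yet the recursion is unstable. Our proof uses the nonnegativity of the link weights.

**Remark 2.** We use Algorithm B for large $\beta$ because Algorithm A can cycle even for a single player. Identify $\mathbb R^2$ with $\mathbb C$ and take
$$F(x)=x,\qquad \beta=0.9,\qquad \omega=\exp(\mathrm i\pi/4),\qquad w=\omega-\beta+\beta\bar\omega.$$
Let the action set be the octagon with vertices $w\omega^k$. The angle between $1-w$ and $w$ is about $16.3^\circ$, less than $22.5^\circ$. Hence $(1-\alpha)\omega^k$ projects to $w\omega^k$ for all small $\alpha$, and $x_k=\omega^k$ is a trajectory. This is a roots-of-unity cycle of the kind studied in [4].

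## V. Numerical Values

The tables evaluate the formulas above; they are not simulations.

| $\Delta$ | 2 | 4 | 10 | 50 |
|---|---|---|---|---|
| $\beta_\Delta$ | 0.219 | 0.131 | 0.060 | 0.013 |

| $\beta$ | $3/7$ | 0.5 | 0.8 | 0.9 |
|---|---|---|---|---|
| $\rho_-(\beta)$ | $1/7$ | 0.0833 | 0.00433 | 0.000491 |
| $\rho_+(\beta)$ | $1/7$ | 0.0955 | 0.00435 | 0.000492 |

On regular graphs, Algorithm B with $\beta=0.5$ tolerates the replacement of 8% of each MED's neighbors per iteration. With $\beta=0.8$, a turnover of 0.44% can already cause divergence.

A new link has weight at least $1/(\Delta+2)$, so small positive turnover requires large neighborhoods. These are also worst-case limits, and random mobility need not attain them.

## VI. Related Work

Bianchi and Grammatico [5] prove linear convergence of momentum-free gradient play over time-varying doubly stochastic networks. Our Lemma 2 is the standard monotonicity estimate used there and in [1]. Reference [2] treats Polyak's momentum [6] on time-varying digraphs with unconstrained actions and gives sufficient conditions. Tatarenko and Nedić [7] accelerate NE seeking on fixed graphs by operator extrapolation.

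Momentum accelerates averaging on fixed graphs [8], [9]. Under arbitrary switching, the dependence on the spectral gap cannot be accelerated in general [10]. Rogozin et al. [11] obtain acceleration when graph changes are rare. Dvinskikh et al. [12] design a windowed consensus method that retains acceleration under small changes at every round. Our subject is the stability boundary of constant momentum, and we do not claim that the rate in Theorem 3 is optimal among all methods.

Several ingredients are classical. For unconstrained averaging, the inequality defining $\beta_\Delta$ is the circle criterion; see [13], [14] for its use with momentum methods. Comparing projected points at different times is a Zames–Falb argument, as in [13]. The variable $y_k$ below appears, up to scaling, in [15]. Products of consecutive displacements occur in the modified energy of the leapfrog scheme [16].

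To our knowledge, the sharpness of $\beta_\Delta$ on Metropolis graphs, its validity under constraints, the age-weighted Lyapunov function and the cubic turnover law are new.

## VII. Conclusion

For small step-sizes, the maximum degree determines the worst-case momentum threshold of DCrowdCache-m. With the projection applied last, any momentum below one is safe under sufficiently small turnover, and the critical turnover is asymptotic to $\frac49(1-\beta)^3$. We have not decided the boundary case $\beta=\beta_\Delta$ or closed the gap between $\rho_-$ and $\rho_+$ for every $\beta$. It also remains open whether Theorem 2(a) holds for Algorithm A with interval constraints.

## Appendix

### A. Notations and Terminologies

Matrix norms and inner products are Frobenius. Put $\eta=1-\beta$ and $\mathcal L_k=I-W_k$, so that $0\preceq\mathcal L_k\preceq2I$. Define
$$e_k=\mathbf z_k-\mathbf x^*,\qquad v_k=e_k-e_{k-1},\qquad y_k=e_k-\beta e_{k-1},\qquad f_k=\beta v_k-v_{k+1}.$$
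Then
$$y_k=\eta e_k+\beta v_k,\qquad y_{k+1}=\eta e_k+v_{k+1}=y_k-f_k.\tag{6}$$

Let $\mathbf x^*+p_k$ be the output of the projection at time $k$. Thus $p_k=e_{k+1}-\beta v_k$ in Algorithm A and $p_k=e_{k+1}$ in Algorithm B. In both cases,
$$f_k=\mathcal L_ke_k+r_k,\qquad r_k=\alpha\mathbf F(W_k\mathbf z_k)+\nu_k,\tag{7}$$
where $\nu_k$ lies in the normal cone of $\Omega$ at $\mathbf x^*+p_k$.

Finally, set
$$G_k=\mathbf F(W_k\mathbf z_k)-\mathbf F(\mathbf x^*),\qquad \ell(p)=\alpha\langle\mathbf F(\mathbf x^*),p\rangle,$$
$$\bar e_k=\tfrac1N\mathbf 1\mathbf 1^{\mathsf T}e_k,\qquad e_k^\perp=e_k-\bar e_k.$$

### B. Basic Results

**Lemma 1.** *We have $\ell(p_k)\ge0$. If $s=ap_k+b(p_k-p_j)$ with $a,b\ge0$ and $j,k\ge0$, then*
$$\langle r_k,s\rangle\ge\ell(s)+\alpha\langle G_k,s\rangle.$$

*Proof.* The first claim is (3). Since $\mathbf x^*$ and $\mathbf x^*+p_j$ lie in $\Omega$, we have $\langle\nu_k,s\rangle\ge0$. Now use (7). ∎

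**Lemma 2.** *We have $\|G_k\|\le L\|e_k\|$ and*
$$\langle G_k,e_k\rangle\ge\frac\mu N\|e_k\|^2-3L\|e_k^\perp\|\,\|e_k\|.$$

*Proof.* The map $\mathbf F$ is $L$-Lipschitz and $W_k$ is nonexpansive, which gives the first claim. For $\bar G=\mathbf F(\mathbf x^*+\bar e_k)-\mathbf F(\mathbf x^*)$, we have
$$\|G_k-\bar G\|\le L\|e_k^\perp\|,\qquad \|\bar G\|\le L\|e_k\|,\qquad \langle\bar G,\bar e_k\rangle\ge\frac\mu N\big(\|e_k\|^2-\|e_k^\perp\|^2\big).$$
Insert these bounds into $\langle G_k,e_k\rangle=\langle G_k-\bar G,e_k\rangle+\langle\bar G,e_k^\perp\rangle+\langle\bar G,\bar e_k\rangle$ and use $\mu\le L$. ∎

The next lemma reduces all our convergence claims to a dissipation inequality.

**Lemma 3.** *Let the graphs be $B$-connected. Suppose there are constants $c>0$ and $C\ge1$, independent of $\alpha$, and sequences $V_k,D_k,s_k$ such that, for $k\ge2$,*
$$V_k\ge c\eta^2\|e_k\|^2,\qquad V_{k+1}\le C(\eta^2\|e_k\|^2+D_k),\tag{8}$$
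$$D_k\ge\langle e_k,\mathcal L_ke_k\rangle+\|v_{k+1}\|^2,\qquad \|s_k-2\eta e_k\|^2\le CD_k,\tag{9}$$
$$V_{k+1}-V_k\le-c\eta D_k-\alpha\langle G_k,s_k\rangle.\tag{10}$$
*Then there is $\Gamma$, depending only on $N$ and $B$, such that*
$$\alpha\le\frac{c\mu}{NL^2(36\Gamma+C/\eta^2)}\quad\Longrightarrow\quad\|e_k\|^2=O\Big(\Big(1+\frac{\alpha\mu}{CN\eta}\Big)^{-k/B}\Big).\tag{11}$$
*If every $\mathcal L_k$ has second smallest eigenvalue at least $\sigma>0$, one may take $B=1$ and $\Gamma=1/\sigma$.*

*Proof.* Let $T=\{k_0,\dots,k_0+B-1\}$ be a connectivity window with $k_0\ge2$. The matrix $\sum_{k\in T}\mathcal L_k$ is the Laplacian of a connected graph with link weights at least $1/(N+1)$. Its second smallest eigenvalue is therefore at least some $\sigma_0(N)>0$, and
$$\sigma_0\|e_{k_0}^\perp\|^2\le\sum_{k\in T}\big(2\langle e_k,\mathcal L_ke_k\rangle+4\|e_k-e_{k_0}\|^2\big).$$
Also $\|e_k-e_{k_0}\|^2\le B\sum_{j\in T}D_j$ for $k\in T$. Hence, for some $\Gamma=\Gamma(N,B)$,
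$$\sum_{k\in T}\|e_k^\perp\|^2\le\Gamma\sum_{k\in T}D_k.\tag{12}$$
Under the spectral gap hypothesis, (12) holds directly with $B=1$ and $\Gamma=1/\sigma$.

Lemma 2, (9) and Young's inequality give
$$\begin{aligned}-\alpha\langle G_k,s_k\rangle&\le-\frac{2\alpha\eta\mu}N\|e_k\|^2+\alpha L\|e_k\|\big(6\eta\|e_k^\perp\|+\sqrt{CD_k}\big)\\&\le-\frac{\alpha\eta\mu}N\|e_k\|^2+\frac{\alpha NL^2}\mu\Big(18\eta\|e_k^\perp\|^2+\frac{CD_k}{2\eta}\Big).\end{aligned}\tag{13}$$
Sum (10) over $T$, and use (12), (13) and the bound on $\alpha$:
$$V_{k_0+B}-V_{k_0}\le-\sum_{k\in T}\Big(\frac{\alpha\eta\mu}N\|e_k\|^2+\frac{c\eta}2D_k\Big).$$
The bound on $\alpha$ also implies $\alpha\mu/(N\eta)\le c\eta/2$. Keeping only the last summand and using (8), we obtain
$$\Big(1+\frac{\alpha\mu}{CN\eta}\Big)V_{k_0+B}\le V_{k_0}.$$
Within a window, (8), (10) and (13) bound $V_{k+1}$ by a constant times $V_k$. This proves (11). ∎

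### C. Proof of Theorem 1(a)

Put $\theta=\Delta/(\Delta+2)$, $K=(1+\beta)/\eta^2$ and $w_k=v_{k+1}-v_k$. The hypothesis says that $K\theta<1$, and it implies $\beta<\beta_2<0.22$. The off-diagonal row sums of $W_k$ are at most $\theta$, so $\mathcal L_k\preceq2\theta I$.

Let $U_k=\|y_k\|^2+\beta\|v_k\|^2$. By (6),
$$U_{k+1}-U_k=-2\eta\langle e_k,f_k\rangle+(1+\beta)\big(\|v_{k+1}\|^2-\beta\|v_k\|^2\big).$$
Since $\|f_k\|^2-\beta\|w_k\|^2=\eta(\|v_{k+1}\|^2-\beta\|v_k\|^2)$, this becomes
$$\eta^{-1}(U_{k+1}-U_k)=-2\langle e_k,f_k\rangle+K\|f_k\|^2-K\beta\|w_k\|^2.$$
By (7), $\|f_k\|^2=\|\mathcal L_ke_k\|^2+2\langle r_k,f_k\rangle-\|r_k\|^2$. Therefore
$$\begin{aligned}\eta^{-1}(U_{k+1}-U_k)\le{}&-2(1-K\theta)\langle e_k,\mathcal L_ke_k\rangle-K\|r_k\|^2\\&-K\beta\|w_k\|^2-2\langle r_k,e_k-Kf_k\rangle.\end{aligned}\tag{14}$$

The last term contains the effect of the projection. We claim that, for a constant $m\ge0$,
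$$e_k-Kf_k=p_k+m(p_k-p_{k-1})+R_k,\qquad \|R_k\|^2\le2K^2\beta^2\big(\|w_k\|^2+\|w_{k-1}\|^2\big).\tag{15}$$

For Algorithm A, we have $p_k=e_k-f_k$ and $p_k-p_{k-1}=\beta v_{k-1}-f_k$. It follows that
$$-f_k=\eta(p_k-p_{k-1})+\beta(w_k+\eta w_{k-1}).$$
Take $m=\eta(K-1)$ and $R_k=(K-1)\beta(w_k+\eta w_{k-1})$.

For Algorithm B, we have $p_k-p_{k-1}=v_{k+1}$ and $-f_k=\eta v_{k+1}+\beta w_k$. Take $m=K\eta-1$ and $R_k=K\beta w_k$. This proves (15).

Young's inequality and $\beta<0.22$ give
$$-2\langle r_k,R_k\rangle\le0.9K\|r_k\|^2+0.49K\beta\big(\|w_k\|^2+\|w_{k-1}\|^2\big).$$
Define
$$V_k=U_k+\tfrac12\eta K\beta\|w_{k-1}\|^2+2\eta m\,\ell(p_{k-1}),\qquad s_k=2\eta\big(p_k+m(p_k-p_{k-1})\big).$$
By (14), (15) and Lemma 1, we have $V_{k+1}-V_k\le-\eta S_k-\alpha\langle G_k,s_k\rangle$, where
$$S_k=2(1-K\theta)\langle e_k,\mathcal L_ke_k\rangle+\frac K{10}\|r_k\|^2+\frac{K\beta}{100}\big(\|w_k\|^2+\|w_{k-1}\|^2\big)+2\ell(p_k).$$

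Now $\eta v_k=-\mathcal L_ke_k-r_k-w_k$, while $v_{k+1}=v_k+w_k$ and $v_{k-1}=v_k-w_{k-1}$. So $S_k$ dominates a positive multiple of
$$D_k=\langle e_k,\mathcal L_ke_k\rangle+\|v_{k-1}\|^2+\|v_k\|^2+\|v_{k+1}\|^2+\ell(p_k),$$
which gives (10). Conditions (8) follow from (6). Conditions (9) hold because $s_k-2\eta e_k$ is a fixed linear combination of $v_{k-1},v_k,v_{k+1}$. All constants depend only on $\beta$ and $\Delta$, and Lemma 3 applies. ∎

### D. Proof of Theorem 2(a)

Choose $n$ attaining the maximum in (4), and put $H=n\eta$. Choose $\tau>1$ so close to one that, with $\tilde\rho=\tau\rho$,
$$m_1=2H-1-\beta-\frac{\tilde\rho n(2n^2+1)}3>0,\qquad m_2=1+\beta-\tau-\tilde\rho n>0.\tag{16}$$

*Step 1: an energy identity.* Put
$$u_k=\tfrac12(v_{k+1}+v_k),\qquad a_k=\tfrac12(v_{k+1}-v_k),\qquad s_k=\eta\big((n+1)e_{k+1}-(n-1)e_{k-1}\big).$$
Direct substitution gives
$$s_k=y_k+y_{k+1}+(2H-1-\beta)u_k+\eta a_k,$$
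$$-f_k=y_{k+1}-y_k=\eta u_k+(1+\beta)a_k.$$
With $b_0=H(1+\beta)/2-\beta$, it follows that
$$\begin{aligned}-\langle f_k,s_k\rangle={}&\|y_{k+1}\|^2-\|y_k\|^2+4b_0\langle u_k,a_k\rangle\\&+\eta(2H-1-\beta)\|u_k\|^2+\eta(1+\beta)\|a_k\|^2.\end{aligned}\tag{17}$$
The cross term telescopes, since $4\langle u_k,a_k\rangle=\|v_{k+1}\|^2-\|v_k\|^2$.

*Step 2: weighting links by age.* A *strand* consists of a pair $i<j$ and a level $\xi\in[0,1)$. It is *on* at time $k$ if $[W_k]_{ij}>\xi$. Its age $A_k$ is the number of consecutive times, ending at $k$, at which it is on. Thus $A_k=0$ when it is off. We set $W_k=W_0$ for $k<0$ and allow infinite ages.

For a matrix $x$ with rows $x^i$, write $\hat x=x^i-x^j$ on this strand. The symbol $\int$ means summation over pairs and integration in $\xi$. Then
$$\langle x,\mathcal L_kx'\rangle=\int_{A_k\ge1}\langle\hat x,\hat x'\rangle.$$
If a set $\mathcal S$ of strands has measure at most $\lambda$ at every MED, then $\|\hat x\|^2\le2\|x^i\|^2+2\|x^j\|^2$ gives
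$$\int_{\mathcal S}\|\hat x\|^2\le2\lambda\|x\|^2.\tag{18}$$
We may take $\lambda=1$ for the strands that are on at a given time. By Definition 1, we may take $\lambda=\rho$ for the strands of any one finite positive age, and also for those that have just turned off.

Define
$$P_k=\langle\hat e_{k-1},\hat e_k\rangle,\qquad E_k=\eta\int\min\{A_{k-1},n\}\,P_k.$$
We estimate $E_{k+1}-E_k-\langle\mathcal L_ke_k,s_k\rangle$ strand by strand, using
$$\langle\hat e_k,\hat s_k\rangle=\eta\big((n+1)P_{k+1}-(n-1)P_k\big).$$
Three kinds of strands contribute.

- If $1\le A_k\le n$, put $j=n+1-A_k$. The contribution is
$$-\eta\big(jP_{k+1}-(j-1)P_k\big)=-\eta\big\langle\hat e_k,\ \hat e_k+(2j-1)\hat u_k+\hat a_k\big\rangle.$$
- If $A_k>n$, the contribution is
$$-\eta(P_{k+1}+P_k)=-2\eta\langle\hat e_k,\hat e_k+\hat a_k\rangle.$$
- If $A_k=0<A_{k-1}$, the contribution is at most $\eta n\|\hat v_k\|^2/4$, because $-4P_k\le\|\hat v_k\|^2$.

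In the first two cases, apply
$$-\langle x,x+x'\rangle\le-(1-\tau^{-1})\|x\|^2+\frac\tau4\|x'\|^2.$$
Then use (18) on each age $1,\dots,n$, on the older strands, and on the strands just turned off. Since $v_k=u_k-a_k$, we obtain
$$\begin{aligned}E_{k+1}-E_k-\langle\mathcal L_ke_k,s_k\rangle\le{}&-\eta(1-\tau^{-1})\langle e_k,\mathcal L_ke_k\rangle+\eta\tau\|a_k\|^2\\&+\frac{\eta\tilde\rho}2\Big(\sum_{j=1}^n\|(2j-1)u_k+a_k\|^2+n\|u_k-a_k\|^2\Big).\end{aligned}\tag{19}$$
The last line equals
$$\eta\tilde\rho\Big(\frac{n(2n^2+1)}3\|u_k\|^2+n\|a_k\|^2+n(n-1)\langle u_k,a_k\rangle\Big).$$

*Step 3: constraints and dissipation.* In Algorithm B,
$$s_k=2\eta p_k+(H-\eta)(p_k-p_{k-2}),$$
so Lemma 1 applies for $k\ge2$. Write $\ell_k=\ell(e_k)$, which is nonnegative for $k\ge1$. With $\Lambda_k=H\ell_k+(H-\eta)\ell_{k-1}$,
$$\ell(s_k)=\Lambda_{k+1}-\Lambda_k+\eta(\ell_k+\ell_{k+1}).$$
Set
$$b=b_0-\frac{\tilde\rho H(n-1)}4,\qquad V_k=\|y_k\|^2+b\|v_k\|^2+E_k+\Lambda_k.$$
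Combining (7), (17), (19) and Lemma 1 yields
$$\begin{aligned}V_{k+1}-V_k\le{}&-\eta\Big(m_1\|u_k\|^2+m_2\|a_k\|^2+(1-\tau^{-1})\langle e_k,\mathcal L_ke_k\rangle+\ell_k+\ell_{k+1}\Big)\\&-\alpha\langle G_k,s_k\rangle.\end{aligned}$$
This implies (10) with
$$D_k=\langle e_k,\mathcal L_ke_k\rangle+\|v_k\|^2+\|v_{k+1}\|^2+\ell_k+\ell_{k+1}.$$
Conditions (9) hold because $s_k-2\eta e_k=2Hu_k+2\eta a_k$.

*Step 4: positivity.* The term $E_k$ can be negative, so (8) needs an argument. First, $m_1>0$ gives
$$b_0>\frac{\eta^2}4+\frac{\tilde\rho n(2n^2+1)}{12}.$$
Since $H\le n$ and $2n^2+1\ge3(n-1)$, we get $b>0$. Next, $m_2>0$ gives $\tilde\rho n<\beta$, and hence
$$2(\beta+b)=H\Big(1+\beta-\frac{\tilde\rho(n-1)}2\Big)\ge H\Big(1+\frac\beta2\Big).$$

On every strand, $\|\hat y_k\|^2\ge-4\beta P_k$ and $\|\hat v_k\|^2\ge-4P_k$. By (18),
$$E_k\ge-\frac H{4(\beta+b)}\int_{A_{k-1}\ge1}\big(\|\hat y_k\|^2+b\|\hat v_k\|^2\big)\ge-\frac{\|y_k\|^2+b\|v_k\|^2}{1+\beta/2}.$$
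Thus
$$V_k\ge\frac\beta{2+\beta}\big(\|y_k\|^2+b\|v_k\|^2\big),$$
and (6) gives the lower bound in (8).

Finally, $P_{k+1}\le\frac32\|\hat e_k\|^2+\frac12\|\hat v_{k+1}\|^2$, so
$$E_{k+1}\le H\big(\tfrac32\langle e_k,\mathcal L_ke_k\rangle+\|v_{k+1}\|^2\big).$$
With (6), this gives the upper bound in (8). Lemma 3 completes the proof. ∎

### E. Proofs of Theorems 1(b) and 2(b)

For a linear second-order recursion with periodic coefficients, the *period map* advances the state $(x_k,x_{k-1})$ by one period.

**Lemma 4.** *Suppose $\rho$ and $n$ satisfy (5). For every sufficiently large even $q$, and then every sufficiently small $\varepsilon\ge0$, consider the recursion on functions $x_k:\mathbb Z_q\to\mathbb R$ given by*
$$x_{k+1}(j)=(1+\beta-\varepsilon)x_k(j)-\beta x_{k-1}(j)-\rho\sum_{t=k-n+1}^{k}\big(x_k(j)-x_k(2t+1-j)\big).\tag{20}$$
*Its period map has spectral radius greater than one.*

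*Proof.* The coefficients have period $q/2$. Put $\phi=2\pi/q$ and $\omega=\exp(\mathrm i\phi)$, and try
$$x_k(j)=\operatorname{Re}\big(cR^k\omega^{k-j}\big),\qquad R>0,\quad|c|=1.$$
Complex conjugation gives
$$x_k(2t+1-j)=\operatorname{Re}\big(\bar cR^k\omega^{k-j}\omega^{1-2(k-t)}\big).$$
So (20) holds if
$$R\omega+\frac\beta{R\omega}-1-\beta+\varepsilon+\rho n=\rho\,\frac{\bar c}c\sum_{a=0}^{n-1}\omega^{1-2a}.$$
The factor $\bar c/c$ can be any unit complex number, so it suffices to match the moduli of the two sides.

At $R=1$ and $\varepsilon=0$, the squared modulus on the left is
$$\big(\rho n-(1+\beta)(1-\cos\phi)\big)^2+\eta^2\sin^2\phi=\rho^2n^2+\big(\eta^2-\rho n(1+\beta)\big)\phi^2+O(\phi^4).$$
The squared modulus on the right is
$$\rho^2\frac{\sin^2n\phi}{\sin^2\phi}=\rho^2n^2-\frac{\rho^2n^2(n^2-1)}3\phi^2+O(\phi^4).$$
By (5), the left one is strictly smaller for large $q$, and it remains so for small $\varepsilon$. It tends to infinity with $R$. The moduli therefore agree at some $R>1$, which gives a solution whose norm is proportional to $R^k$. ∎

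To transfer this instability to any game, we use *mirrored networks*. Such a network consists of a distinguished MED $0$ and two halves. The halves carry identical graphs, have identical links to MED $0$, and have no links to each other. Let $\widetilde W_k$ be the principal submatrix of $W_k$ on one half.

**Lemma 5.** *A periodic mirrored network is destabilizing if the period map of*
$$x_{k+1}=\widetilde W_kx_k+\beta(x_k-x_{k-1})\tag{21}$$
*has spectral radius greater than one.*

*Proof.* Fix a coordinate of MED $0$'s action. Let $x_k(i)$ be the difference between the estimates of this coordinate held by MED $i$ and by its mirror image. Neither MED applies a gradient step or a projection to this coordinate, and the contributions from MED $0$ cancel. So (21) holds for both algorithms, all games and all $\alpha$.

Take a left eigenvector of the period map whose eigenvalue has modulus greater than one. For almost every initialization, its pairing with $(x_0,x_{-1})$ is nonzero. That pairing grows exponentially along multiples of the period. ∎

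In both constructions, one half is $\mathbb Z_q\times\mathbb Z_M$, viewed as $q$ groups of $M$ MEDs, with $q$ even. For $m\le M$, let $\mathbb H_t(m)$ be the graph that links
$$(j,i)\ \text{to}\ (2t+1-j,\,i')\qquad\text{whenever}\quad (i+i')\bmod M\in\{0,\dots,m-1\}.$$
This graph is undirected and $m$-regular, and it has no links inside a group.

*Proof of Theorem 2(b).* Condition (5) is open, so some rational $\rho'<\rho$ satisfies it for some $n$. Since $\rho'n<1$, we can write $\rho'=m/(D+2)$ with integers $m\ge1$ and $D\ge nm+1$. Take $q>2n$ as in Lemma 4, and let $M>D$ be even.

At time $k$, place on each half the union of
$$\mathbb H_{k-n+1}(m),\dots,\mathbb H_k(m).$$
These graphs have no links in common. Add a fixed $(D-nm-1)$-regular graph inside each group, and link every MED to MED $0$. The network is connected and has $N=2qM+1$ MEDs.

All links within a half have weight $1/(D+2)$, and all links to MED $0$ have weight $1/(N+1)$. At each step, every MED other than $0$ gains $m$ links and loses $m$ links. The turnover is therefore $\rho'$.

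On vectors that are constant within groups, (21) is exactly (20) with parameter $\rho'$ and $\varepsilon=1/(N+1)$. For large $M$, Lemmas 4 and 5 apply. ∎

*Proof of Theorem 1(b).* Since $\beta>\beta_\Delta$, condition (5) holds with $n=1$ and $\rho=\Delta/(\Delta+2)$. Fix $q$ as in Lemma 4, with $\varepsilon=0$, and let $M\ge\Delta$.

The graph $\mathbb H_k(\Delta)$ has $q/2$ components. In each, the links with $i+i'\in\{0,1\}$ modulo $M$ form a Hamiltonian cycle. Delete one link of this cycle and call its endpoints the entry and the exit. Order the components, link each exit to the next entry, and link the first entry to MED $0$.

The resulting mirrored network is connected and has maximum degree $\Delta$. It is a path when $\Delta=2$. Every link has an endpoint of degree $\Delta$, so every link has weight $1/(\Delta+2)$.

It remains to show that these changes preserve instability. At each time, relabel the MEDs inside each group by independent uniform permutations, using the same relabeling in both halves. Let $\Phi$ be the random matrix that advances (21) through times $0,\dots,q/2-1$. By independence, $\mathsf E\Phi$ is obtained by replacing each $\widetilde W_k$ with its expectation.

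These expectations preserve vectors that are constant within groups. Only one MED per group had its links changed. On that subspace, the expected recursion thus differs from (20) by $O(1/M)$ in each coefficient. Hence $\mathsf E\Phi$ has spectral radius greater than one for large $M$.

It follows that $\operatorname{tr}\big((\mathsf E\Phi)^t\big)$ is unbounded in $t$, since its generating function has a pole inside the unit disc. For independent copies $\Phi_1,\dots,\Phi_t$,
$$\operatorname{tr}\big((\mathsf E\Phi)^t\big)=\mathsf E\operatorname{tr}(\Phi_t\cdots\Phi_1).$$
So some realization of some such product has a trace larger in modulus than its dimension. That product has an eigenvalue outside the unit disc. Repeat its graphs periodically and apply Lemma 5. ∎

### F. Momentum and Step-size Selection

*Proof of Corollary 1.* (a) Let $\eta\le1/2$ and $n=\lfloor3/(2\eta)\rfloor$, so that $H=n\eta\in[3/2-\eta,\,3/2]$. The first entry of the minimum in (4) exceeds $\frac49\eta^3$ exactly when
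$$27(2H-2+\eta)-4H(2H^2+\eta^2)>0.\tag{22}$$
The left side is concave in $H$. At the endpoints of the interval it equals $27\eta-42\eta^2+12\eta^3$ and $27\eta-6\eta^2$, and both are positive. The second entry also exceeds $\frac49\eta^3$, because $\frac49\eta^3n\le1/6<\beta$.

(b) With the same $n$, take $\rho=x\eta^3$. As $\eta\to0$, we have $\rho n\to0$ and
$$\frac{\eta^2}{\rho n}+\frac{\rho n(n^2-1)}3\longrightarrow\frac2{3x}+\frac{9x}8.$$
The limit is less than $2$ for $4/9<x<4/3$. Hence $\limsup\rho_+/\eta^3\le4/9$. Theorem 2 implies $\rho_-\le\rho_+$, and (a) gives the matching lower bound.

(c) For the stated $\eta$, the first entry in (4) equals $\eta/n^2$. The second entry is larger, since $\eta\le4/7$ and $n\ge2$.

At $\rho=\eta/n^2$, the first inequality in (5) holds and the second becomes an equality. The derivative of its left side with respect to $\rho$ is $-n^3+n(n^2-1)/3<0$ there. So (5) holds for all slightly larger $\rho$, which gives $\rho_+\le\eta/n^2\le\rho_-$. ∎

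*Proof of Theorem 3.* The argument of Appendix D applies to any $n$ and $\tau$ satisfying (16). Take $n=\lfloor3/(2\eta)\rfloor$ and $\tau=7/6$. Then
$$\tilde\rho\le\tfrac78\cdot\tfrac49\eta^3,\qquad \tilde\rho n\le\tfrac7{48},\qquad \tfrac12+\beta\le H\le\tfrac32.$$
These bounds and (22) give
$$m_1\ge\frac{2H-1-\beta}8\ge\frac1{16},\qquad m_2\ge\frac3{16},\qquad \frac16\le b\le\frac32.$$
The constants $c$ and $C$ obtained in Appendix D can therefore be chosen absolute. Apply (11) with $B=1$ and $\Gamma=1/\sigma$. ∎
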